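# Optimal Regret under Stochastic Constraints Needs a Mirror Map When Objectives Are Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization with a fixed number of i.i.d. convex constraints. The objectives are Lipschitz in the Euclidean norm and may depend on the past, and the constraints are Lipschitz in an arbitrary second norm. Primal-dual methods need a mirror map for the second norm, although the constraints are not adversarial. We show that every algorithm needs one. Expected regret $\mathcal O(\sqrt T)$ and expected violation $o(T)$ can be guaranteed uniformly over decision sets if and only if the constraint geometry has a bounded mirror map at every scale. This is also the condition for learning adversarial losses in that geometry.

We then determine the cost of having no mirror map. If one assumes only that linear functionals have Rademacher complexity at most $\sqrt n$, the optimal worst-case violation at regret $R\in[8\sqrt T,T/7]$ is $T^{3/2}/R$, up to a logarithmic factor. The best common exponent for regret and violation is $3/4$, even under the Slater condition. It drops to $1/2$ when the objectives are fixed in advance. The lower bounds hold with full information. The algorithms that work without a mirror map are not computationally efficient.

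## 1 Introduction

In online convex optimization (OCO), a decision maker picks $\mu^t$ from a compact convex set $\Delta$ and then sees a convex objective $f^t$. For Lipschitz objectives on a Euclidean ball, projected gradient descent has the optimal regret $\mathcal O(\sqrt T)$ (Zinkevich, 2003). This guarantee holds for every sequence. It therefore does not matter whether the objectives are fixed in advance (*oblivious*) or depend on the past (*adaptive*).

In OCO with stochastic constraints, each slot also reveals i.i.d. convex functions $g_1^t,\dots,g_L^t$ with unknown means $\overline g_1,\dots,\overline g_L$. The benchmark is
$$
\min_{\mu\in\Delta}\ \sum_{t=1}^T f^t(\mu)\quad\text{s.t.}\quad \overline g_i(\mu)\le0,\quad i=1,\dots,L,
$$
and the violations $\sum_t\overline g_i(\mu^t)$ should grow sublinearly. Some restriction on the constraints is needed, by the counterexample of Mannor et al. (2009).

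Fixed constraints were studied by Mahdavi et al. (2012) and Jenatton et al. (2016). For i.i.d. constraints, Yu, Neely and Wei (2017) obtained $\mathcal O(\sqrt T)$ regret and violation under the Slater condition. Our starting point is Wei, Yu and Neely (2019), who allow the objectives to depend on the system history. Their $\mathcal O(\sqrt T)$ bounds rest on two structural hypotheses. One is a Lagrange multiplier condition weaker than Slater's. The other is a mirror map that is strongly convex in the norm in which the functions are Lipschitz. On the probability simplex in $\mathbb R^d$, the entropy map gives bounds logarithmic in $d$.

The first hypothesis has since been removed in the Euclidean case. Building on the exponential potentials of Sinha and Vaze (2024), Yu, Lee and Lee (2026) obtained $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation for objectives independent of the constraint samples. Aggarwal (2026) allows an adaptive adversary, obtains violation $\mathcal O(\sqrt{T\log T})$, and shows that this order is optimal for noisy constraint values. These results keep the second hypothesis, with the squared Euclidean norm as the mirror map.

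There is good reason to suspect that the second hypothesis is also removable. Mirror maps are necessary for adversarial losses (Srebro et al., 2011), but i.i.d. data are often much easier to learn from. Suppose that the decision is a distribution over $d$ ordered bids and that the constraints are Lipschitz in the Kolmogorov–Smirnov distance. An i.i.d. linear constraint can then be estimated uniformly at a rate independent of $d$, whereas adversarial learning depends on $d$. Given uniform estimates, one can replace dual variables by confidence sets (Bernasconi et al., 2024; Stradi et al., 2026). This paper asks *whether stochastic constraints need a mirror map of their own.*

The answer depends on whether the objective can react to earlier constraint samples, as a price may react to earlier demand. Nonlinear convex functions need not converge uniformly (Shalev-Shwartz et al., 2009; Feldman, 2016), so there can be regions of $\Delta$ about which the past samples say nothing. An adaptive objective can lead a low-regret learner into one such region after another.

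### 1.1 Contributions

Throughout, the objectives are Lipschitz on a subset of a Euclidean unit ball, and guarantees are in expectation and uniform over such decision sets. In this summary $L$ is fixed.

1. **A characterization (Theorems 1 and 2).** With adaptive objectives, $\mathcal O(\sqrt T)$ regret and $o(T)$ violation are attainable exactly when the constraint geometry has a mirror map at every scale. The new part is necessity, which we prove for every geometry and in quantitative form.

2. **The optimal trade-off without a mirror map (Theorem 3).** Among geometries with Rademacher complexity at most $n^p$, where $p\in[1/2,1]$, the optimal worst-case violation at regret of order $T/\sqrt B$ is $T^pB^{1-p}$, up to a logarithmic factor. Oblivious objectives allow regret $\sqrt T$ and violation $T^p$ simultaneously, up to the same factor. To our knowledge, this is the first polynomial separation between oblivious and adaptive objectives in full-information OCO with stochastic constraints.

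3. **The logarithm of the dimension (Theorem 4).** On the simplex with the Kolmogorov–Smirnov norm, oblivious objectives allow dimension-free bounds. With adaptive objectives, $\mathcal O(\sqrt T)$ regret forces linear violation for horizons up to $\log d$, and this is tight, both up to powers of $\log\log d$.

The lower bounds use a maximum over a random set of exposed directions, a device of Feldman (2016). Steering an algorithm toward points where its sample is unrepresentative appears in adaptive data analysis (Dwork et al., 2015) and, for gradient descent, in Amir et al. (2021). Our construction repeats the steering many times, against every algorithm, while keeping one feasible comparator. We also embed it in every geometry of large sequential fat-shattering dimension.

The upper bounds draw on exponential multipliers, as in the works above, and on the auxiliary iterates of Nemirovski et al. (2009). They also use subsample averaging (Breiman, 1996), whose stability in normed spaces was studied by Soloff et al. (2024).

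### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The Euclidean projection onto a closed convex set $K$ is $\Pi_K$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and a sequence is *predictable* if its $t$-th term depends only on $\sigma_1,\dots,\sigma_{t-1}$. Logarithms are natural unless a base is shown. In inequalities, $c$ and $C$ denote positive absolute constants. We assume $T\ge2$, and all selections of minimizers and subgradients are taken to be measurable.

## 2 Problem Formulation and Algorithms

### 2.1 Basic definitions

A *geometry* is a nonempty convex subset $\mathcal X$ of the unit ball of a real normed space, possibly of infinite dimension. The norm is $\|\cdot\|$ and its dual is $\|\cdot\|_*$.

**Definition 1 (Mirror map).** An *$\varepsilon$-mirror map of height $\Omega$* is a lower semicontinuous convex function $\omega:\mathcal X\to[0,\Omega]$ such that
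$$
\omega(x)+\omega(y)-2\,\omega\Big(\frac{x+y}2\Big)\ge\|x-y\|-\varepsilon\qquad\text{for all }x,y\in\mathcal X. \tag{1}
$$

This is weaker than strong convexity. If $\omega_0:\mathcal X\to[0,R_0]$ is continuous and $\beta$-strongly convex, the left side of (1) for $\omega_0$ is at least $\beta\|x-y\|^2/4$. Since $s^2/(4\varepsilon)\ge s-\varepsilon$, the function $\omega_0/(\beta\varepsilon)$ is an $\varepsilon$-mirror map of height $R_0/(\beta\varepsilon)$.

We use two standard complexities. The first governs the estimation of i.i.d. linear functions. The second governs adversarial online learning (Rakhlin et al., 2015).

**Definition 2.** The *Rademacher complexity* of $\mathcal X$ is
$$
r_n(\mathcal X)=\sup_{\|a_1\|_*,\dots,\|a_n\|_*\le1}\ \mathbb E\sup_{x\in\mathcal X}\sum_{s=1}^n\sigma_s\langle a_s,x\rangle .
$$
The *sequential fat-shattering dimension* $\mathrm{fat}_\alpha(\mathcal X)$ is the supremum of all $N$ with the following property. There are predictable functionals $a_t$ with $\|a_t\|_*\le1$ and predictable numbers $c_t$ such that every $\sigma\in\{\pm1\}^N$ has a point $x_\sigma\in\mathcal X$ with
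$$
\sigma_t\big(\langle a_t,x_\sigma\rangle-c_t\big)\ge\alpha/2\qquad\text{for all }t\le N. \tag{2}
$$

The sequence $r_n$ is nondecreasing. In (2) we have $|c_t|\le1$, because both values of $\sigma_t$ occur.

### 2.2 Problem formulation

**Assumption 1 ($\mathcal X$-instances).**

1. The decision set $\Delta$ is a compact convex subset of the unit ball of a finite-dimensional Euclidean space. A linear map $A$ satisfies $A\Delta\subseteq\mathcal X$. We write $\|\mu\|_A=\|A\mu\|$.
2. The constraints are $g_i^t(\mu)=g_i(\mu,\gamma^t)$ for $i\in[L]$, where the $\gamma^t$ are i.i.d. Each $g_i^t:\Delta\to[-1,1]$ is convex and 1-Lipschitz in $\|\cdot\|_A$. The feasible set $\mathcal K=\{\mu\in\Delta:\overline g_i(\mu)\le0\ \forall i\}$ is nonempty.
3. Each objective $f^t:\Delta\to\mathbb R$ is convex and 1-Lipschitz in $\|\cdot\|_2$, and may depend on the history. The sample $\gamma^t$ is independent of the history, $f^t$ and $\mu^t$ taken together.

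One can think of $A\mu$ as the load created by the decision $\mu$. No constraint qualification is assumed, so an affine equality can be entered as two inequalities. An instance is *oblivious* if $f^1,\dots,f^T$ are deterministic.

An algorithm knows $\Delta$, $A$, $L$ and $T$, but not the law of the constraint functions. It may randomize, and it sees the entire functions $f^t$ and $g_i^t$ after choosing $\mu^t$. We define
$$
\mathrm{Reg}_T=\sum_{t=1}^Tf^t(\mu^t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf^t(u),
\qquad
\mathrm{Vio}_T=\max_{i\in[L]}\Big[\sum_{t=1}^T\overline g_i(\mu^t)\Big]_+ .
$$

By infimal convolution, each function extends to the whole space as a convex function with the same Lipschitz property. All subgradients are those of the extensions. Thus $\|\nabla f^t\|_2\le1$ and $|\langle\nabla g_i^t,v\rangle|\le\|v\|_A$.

### 2.3 Primal-dual mirror descent with restarts

Algorithm 1 uses an $\varepsilon$-mirror map $\omega$ of height $\Omega$, with $\varepsilon\le1/3$. Set
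$$
\Lambda=\log(9L)\big(1+\log_2(4+\sqrt T)\big),\qquad
\theta=\min\Big\{\frac14,\ \frac1{21\Omega},\ \sqrt{\frac\Lambda T}\Big\},\qquad
\kappa_j=2^{j+1}\theta\sqrt T .
$$

> **Algorithm 1.** Run phases $j=0,1,2,\dots$. At the first slot $t_j$ of phase $j$, reset $Q_i(t_j)=\kappa_j/L$ for all $i$. In each slot $t$ of the phase:
>
> 1. Choose $\mu^t$ to minimize over $\Delta$
> $$\sum_{s=t_j}^{t-1}\Big\langle\nabla f^s(\mu^s)+\sum_{i=1}^LQ_i(s)\nabla g_i^s(\mu^s),\ \mu\Big\rangle+\frac{\sqrt T}2\|\mu\|_2^2+7\kappa_j\,\omega(A\mu).$$
> 2. Observe the functions and set $Q_i(t+1)=Q_i(t)\big(1+\theta(g_i^t(\mu^t)-3\varepsilon)\big)$.
> 3. If $\|\mathbf Q(t+1)\|_1>7\kappa_j$, end the phase.

### 2.4 Averaged projections

Algorithm 2 uses no mirror map for $\mathcal X$. For a set $I$ of slots, let
$$
\mathcal K_I=\Big\{\mu\in\Delta:\ \sum_{s\in I}g_i^s(\mu)\le\sqrt{2|I|\log(LT)}\ \text{ for all }i\Big\}, \tag{3}
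$$
replaced by $\Delta$ if it is empty. By Hoeffding's inequality, each fixed $u\in\mathcal K$ satisfies the inequalities in (3) with probability at least $1-1/T$.

For a set $S$ of $\tau\ge1$ slots, define a probability distribution on its subsets by
$$
\pi_S(I)=\frac{4(\tau-|I|)}{3\tau}\Big(\frac14\Big)^{|I|}\Big(\frac34\Big)^{\tau-|I|}.
$$
Also put $\pi_\emptyset(\emptyset)=1$.

> **Algorithm 2.** Fix $B\in[T]$, let $n=\lceil T/B\rceil$ and $\eta=4/\sqrt B$, and take any $y_1\in\Delta$. Divide time into blocks of $n$ slots. In block $b$:
>
> 1. At slot $t$, let $S$ be the set of earlier slots of this block, and play
> $$\mu^t=\sum_{I\subseteq S}\pi_S(I)\,\Pi_{\mathcal K_I}(y_b).$$
> 2. At the end of the block, set
> $$y_{b+1}=\Pi_\Delta\Big(\frac1n\sum_{t\in\text{block }b}\big(\mu^t-\eta\nabla f^t(\mu^t)\big)\Big).$$

The first step averages exponentially many projections. We use this algorithm to determine optimal rates and make no claim about running time.

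## 3 Main results

**Theorem 1.** For every geometry $\mathcal X$ and every fixed $L\ge1$, the following are equivalent.

- (a) Some algorithm has $\mathbb E\,\mathrm{Reg}_T=\mathcal O(\sqrt T)$ and $\mathbb E\,\mathrm{Vio}_T=o(T)$, uniformly over all $\mathcal X$-instances with $L$ constraints.
- (b) $\mathrm{fat}_\alpha(\mathcal X)<\infty$ for every $\alpha>0$.
- (c) $\mathcal X$ has an $\varepsilon$-mirror map of finite height for every $\varepsilon>0$.

A finite-dimensional geometry always satisfies (c), with a height that may grow with the dimension. The following quantitative form applies in that case as well. For an integer $B\ge1$, write $h_B=1+\lfloor\log_2B\rfloor$.

**Theorem 2.** Let $\mathcal X$ be a geometry and let $0<\varepsilon\le1/3$.

1. If $\mathcal X$ has an $\varepsilon$-mirror map of height $\Omega$, then on every $\mathcal X$-instance Algorithm 1 satisfies
$$
\mathbb E\,\mathrm{Reg}_T\le6\sqrt T,\qquad \mathbb E\,\mathrm{Vio}_T\le3\varepsilon T+21\,\Omega\Lambda+11\sqrt{\Lambda T}.
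$$
2. If $B\in[T]$ and $\mathrm{fat}_{4\varepsilon}(\mathcal X)\ge4000\,B^2h_B^2/\varepsilon^2$, then for every algorithm there is an $\mathcal X$-instance with $L=1$ on which
$$
\mathbb E\,\mathrm{Reg}_T\ge\frac T{6\sqrt B}\qquad\text{or}\qquad\mathbb E\,\mathrm{Vio}_T\ge\frac{\varepsilon B}{3000}.
$$

The next theorem assumes only a bound on the statistical complexity.

**Theorem 3.** Let $p\in[1/2,1]$.

1. Suppose $r_n(\mathcal X)\le n^p$ for all $n$. For every $B\in[T]$ and every $\mathcal X$-instance, Algorithm 2 satisfies
$$
\mathbb E\,\mathrm{Reg}_T\le\frac{8T}{\sqrt B},\qquad
\mathbb E\,\mathrm{Vio}_T\le C\Big(T^pB^{1-p}+\sqrt{TB\log(2LT)}\Big).
$$
2. There is a geometry $\mathcal X_p$ with $r_n(\mathcal X_p)\le n^p$ for all $n$ such that, for every $T$, every $B\in[T]$ and every algorithm, some $\mathcal X_p$-instance with $L=1$ has
$$
\mathbb E\,\mathrm{Reg}_T\ge\frac T{6\sqrt B}\qquad\text{or}\qquad\mathbb E\,\mathrm{Vio}_T\ge c\,T^pB^{1-p}.
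$$
3. Suppose $r_n(\mathcal X)\le n^p$ for all $n$. Some algorithm satisfies, on every oblivious $\mathcal X$-instance,
$$
\mathbb E\,\mathrm{Reg}_T\le C\sqrt T,\qquad\mathbb E\,\mathrm{Vio}_T\le C\Big(T^p+\sqrt{T\log(2LT)}\Big).
$$

**Corollary 1.** Consider all instances with $L=1$ over all geometries with $r_n\le\sqrt n$. For $8\sqrt T\le R\le T/7$, the least worst-case expected violation $V$ among algorithms with worst-case expected regret at most $R$ satisfies
$$
c\,\frac{T^{3/2}}R\ \le\ V\ \le\ C\,\frac{T^{3/2}\sqrt{\log T}}R .
$$
Moreover, every algorithm has $\mathbb E[\mathrm{Reg}_T+\mathrm{Vio}_T]\ge cT^{3/4}$ on one of these instances that satisfies the Slater condition with margin $1/4$.

### 3.1 Proof of the lower bounds

The lower bounds all come from one construction. The proofs of Lemmas 2–6 are given in the Supplement.

Fix integers $B,m\ge1$ and write $h=h_B$. Let $\mathrm{low}(b)$ be the largest power of two dividing $b$, and put $N_b=(2h)^{m\,\mathrm{low}(b)+2}$. The *$(B,m)$-tree* consists of the following objects.

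- A *leaf* is a sequence $\lambda=(k_1,z_1,\dots,k_B,z_B)$ with names $k_b\in[N_b]$ and words $z_b\in\{0,1\}^m$.
- A *gate* of level $b$ is a prefix $v=(k_1,z_1,\dots,z_{b-1},k_b)$.
- For such a gate, $j\in[m]$ and $e\in\{0,1\}$, the *cell* $\mathsf C(v,j,e)$ is the set of leaves that extend $v$ and have $z_b(j)=e$.

We have $\sum_{b\le B}\mathrm{low}(b)\le Bh$ and $\log_2(2h)\le h$. Therefore
$$
\text{number of leaves}=\prod_{b=1}^B2^mN_b\le2^{4mBh^2}. \tag{4}
$$

**Definition 3.** A geometry $\mathcal X$ *exposes the $(B,m)$-tree with margin $\varepsilon$* if there are points $x_\lambda\in\mathcal X$ and, for each cell $\mathsf C$, a 1-Lipschitz affine function $\ell_{\mathsf C}:\mathcal X\to[-1,1]$ such that
$$
\ell_{\mathsf C}(x_\lambda)\ge\varepsilon\quad(\lambda\in\mathsf C),\qquad\qquad|\ell_{\mathsf C}(x_\lambda)|\le\varepsilon/16\quad(\lambda\notin\mathsf C).
$$

**Lemma 1.** Let $B\in[T]$ and $1\le m\le\lfloor T/B\rfloor$, and suppose that $\mathcal X$ exposes the $(B,m)$-tree with margin $\varepsilon$. For every algorithm there is an $\mathcal X$-instance with $L=1$ on which
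$$
\mathbb E\,\mathrm{Reg}_T\ge\frac T{6\sqrt B}\qquad\text{or}\qquad\mathbb E\sum_{t=1}^T\overline g(\mu^t)\ge\frac{\varepsilon Bm}{3000}.
$$
In this instance $g\ge0$ and $\mathrm{Reg}_T\ge0$ always hold.

Each gate will hide a secret word, and the constraint penalizes decisions that pass the gate with a wrong word. In each block, the objective rewards a gate about which, with high probability, no earlier sample gives information.

*Proof.* Let $n=\lfloor T/B\rfloor$, and divide the first $Bn\ge T/2$ slots into $B$ blocks of length $n$.

**Step 1: the decision set.** Take orthonormal vectors $\mathbf e_v$ and $\mathbf e_\lambda$, indexed by the gates and leaves. Let $\Delta$ be the convex hull of the unit vectors
$$
u_\lambda=\frac1{\sqrt{B+1}}\Big(\mathbf e_\lambda+\sum_{v\text{ prefix of }\lambda}\mathbf e_v\Big).
$$
Put $A\mathbf e_v=0$ and $A\mathbf e_\lambda=\sqrt{B+1}\,x_\lambda$, so that $Au_\lambda=x_\lambda$. Each $\mu\in\Delta$ equals $\sum_\lambda w(\lambda)u_\lambda$ for a unique probability vector $w$. We write $w(v)$ for the mass of the leaves extending $v$, and $w^t$ for the weights of $\mu^t$. By Definition 3, every cell satisfies
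$$
\big[\ell_{\mathsf C}(A\mu)-\varepsilon/16\big]_+\ge\varepsilon\,w(\mathsf C)-\varepsilon/8. \tag{5}
$$

**Step 2: the constraint.** Before play, draw independent uniform secrets $z_v^*\in\{0,1\}^m$, one for each gate. Each realization of the secrets will define one instance.

Let $\mathrm{ch}(b)$ consist of $b$ and the positive integers obtained from it by repeatedly applying $b'\mapsto b'-\mathrm{low}(b')$. This is the dyadic decomposition of Fenwick (1994). The set $\mathrm{ch}(b)$ has at most $h$ elements, and their values of $\mathrm{low}$ are distinct. The ranges
$$
\{b'-\mathrm{low}(b'),\dots,b'-1\},\qquad b'\in\mathrm{ch}(b), \tag{6}
$$
partition $\{0,\dots,b-1\}$. We regard block $0$ as empty.

A sample $\gamma$ is independent of the secrets and has two independent parts.

- Its *index* equals each $j\in[m]$ with probability $1/(128n)$. With the remaining probability the sample is *blank*.
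- Each gate is *muted* independently with probability $1/(2h)$.

A gate $v$ of level $b$ is *active* in a nonblank sample if none of its prefix gates at the levels in $\mathrm{ch}(b)$, including $v$ itself, is muted. For a sample with index $j$, let
$$
g(\mu,\gamma)=\max_{v\text{ active}}\big[\ell_{\mathsf C(v,j,1-z_v^*(j))}(A\mu)-\varepsilon/16\big]_+ .
$$
Let $g=0$ if the sample is blank or no gate is active. This function is convex, takes values in $[0,1]$, and is 1-Lipschitz in $\|\cdot\|_A$.

Call a leaf *correct* if each of its gates is followed by the secret of that gate. A correct leaf lies in none of the cells that appear in $g$. Hence $g(u_\lambda,\gamma)=0$ for all $\gamma$, and $u_\lambda\in\mathcal K$.

For fixed $v$ and $j$, the probability that a sample has index $j$ and $v$ is active is at least $1/(256n)$. So, for every $v$ and $\mu$,
$$
\overline g(\mu)\ge\frac1{256n}\sum_{j=1}^m\big[\ell_{\mathsf C(v,j,1-z_v^*(j))}(A\mu)-\varepsilon/16\big]_+ . \tag{7}
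$$

**Step 3: the objectives.** At the start of block $b$, define $v_b=(v_{b-1},z^*_{v_{b-1}},k)$, or $v_1=(k)$ when $b=1$. Here $k\in[N_b]$ is the smallest name for which this gate is muted in every nonblank sample of blocks $b-\mathrm{low}(b),\dots,b-1$. If there is no such name, take $k=1$ and say that level $b$ *fails*.

Throughout block $b$, let $f^t(\mu)=-\langle\mathbf e_{v_b},\mu\rangle$. After slot $Bn$, let $f^t=0$. The leaf $\lambda^*=(v_B,z^*_{v_B})$ is correct, and $u_{\lambda^*}$ minimizes every $f^t$ over $\Delta$. Therefore
$$
\mathrm{Reg}_T=\frac1{\sqrt{B+1}}\sum_{b=1}^B\ \sum_{t\in\text{block }b}\big(1-w^t(v_b)\big)\ \ge0. \tag{8}
$$

**Step 4: the current secret is rarely revealed.** Fix a slot $t$ in block $b$ and an index $j$. Call a pair $(v,j)$ *revealed* if some sample before slot $t$ has index $j$ and has $v$ active. We claim that
$$
\Pr\big((v_b,j)\text{ is revealed}\big)\le1/16. \tag{9}
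$$

Consider a level $b'$ and put $q=m\,\mathrm{low}(b')$. The number of nonblank samples in its range of blocks is binomial with mean at most $q/128$. It is at least $q$ with probability at most $(q/128)^q/q!\le(\mathrm e/128)^q$.

Condition on the secrets, on all indices, and on all muting variables at levels below $b'$. This fixes the prefix to which the name at level $b'$ is appended, and it leaves the muting variables at level $b'$ independent. If there are fewer than $q$ nonblank samples in the range, each of the $N_{b'}=(2h)^{q+2}$ names works independently with probability at least $(2h)^{-q}$. Level $b'$ then fails with probability at most $\exp(-4h^2)$.

The values of $q$ along $\mathrm{ch}(b)$ are distinct. So some level in $\mathrm{ch}(b)$ fails with probability at most
$$
\sum_{q\ge1}(\mathrm e/128)^q+h\exp(-4h^2)<0.022+0.019 .
$$
If none fails, then by (6) the gate $v_b$ is inactive in every sample before block $b$. Finally, some sample in block $b$ has index $j$ with probability at most $1/128$. The three terms add up to less than $1/16$, which proves (9).

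**Step 5: the violation.** Let $\mathcal H_t$ be generated by the algorithm's randomness, the samples $\gamma^1,\dots,\gamma^{t-1}$, all secrets at levels below $b$, and the bits $z_v^*(j')$ of all revealed pairs $(v,j')$. This determines $v_b$ and everything the algorithm has seen, so it determines $\mu^t$.

The set of revealed pairs depends only on the samples, which are independent of the secrets. Hence, on the $\mathcal H_t$-measurable event $U_j$ that $(v_b,j)$ is not revealed, the bit $z^*_{v_b}(j)$ is conditionally uniform. The cells $\mathsf C(v_b,j,0)$ and $\mathsf C(v_b,j,1)$ partition the leaves extending $v_b$. By (7), (5) and (9),
$$
\mathbb E\,\overline g(\mu^t)\ge\frac\varepsilon{256n}\sum_{j=1}^m\mathbb E\Big[\mathbf 1_{U_j}\Big(\frac{w^t(v_b)}2-\frac18\Big)\Big]
\ge\frac{\varepsilon m}{256n}\Big(\frac{\mathbb E\,w^t(v_b)}2-\frac5{32}\Big). \tag{10}
$$

Let $\overline w$ be the average of $\mathbb E\,w^t(v_b)$ over the first $Bn$ slots. If $\overline w\le1/2$, then (8) gives
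$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{T}{4\sqrt{2B}}\ge\frac T{6\sqrt B}.
$$
Otherwise, summing (10) and using $g\ge0$ in the remaining slots gives
$$
\mathbb E\sum_t\overline g(\mu^t)\ge\frac{3\varepsilon Bm}{8192}\ge\frac{\varepsilon Bm}{3000}.
$$
These expectations include the secrets, so the relevant inequality holds for some fixed choice of them. ∎

**Remark 1.** The objectives in this proof are linear and react only to past constraint samples, never to the decisions. The comparator satisfies every sampled constraint. Since $\mathbb E\,g^t(\mu^t)=\mathbb E\,\overline g(\mu^t)$, the bound also holds for the realized violation.

It remains to find exposed trees.

**Lemma 2.** If $0<\varepsilon\le1$ and $\mathrm{fat}_{4\varepsilon}(\mathcal X)\ge4000B^2h_B^2/\varepsilon^2$, then $\mathcal X$ exposes the $(B,1)$-tree with margin $\varepsilon$.

**Lemma 3.** For each $p\in[1/2,1]$ there is a geometry $\mathcal X_p$, with $r_n(\mathcal X_p)\le n^p$ for all $n$, that exposes every $(B,m)$-tree with margin $c\,m^{p-1}$.

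Theorem 2(2) follows from Lemmas 1 and 2 with $m=1$. Theorem 3(2) follows from Lemmas 1 and 3 with $m=\lfloor T/B\rfloor\ge T/(2B)$.

### 3.2 Proof of the upper bound with a mirror map

We use the following form of the standard bound for following the regularized leader.

**Lemma 4.** Let $\omega$ be an $\varepsilon$-mirror map of height $\Omega$, and let $n\le T$. For $t\le n$, let $\phi^t$ and $\ell^t$ be affine functions. Suppose that $\phi^t$ is 1-Lipschitz in $\|\cdot\|_2$, and that $\ell^t$ is $w_t$-Lipschitz in $\|\cdot\|_A$ with $w_t\le\kappa$. Let $\mu^t$ minimize
$$
\sum_{s<t}(\phi^s+\ell^s)(\mu)+\frac{\sqrt T}2\|\mu\|_2^2+\kappa\,\omega(A\mu)
$$
over $\Delta$. Then, for every $u\in\Delta$,
$$
\sum_{t\le n}\big[(\phi^t+\ell^t)(\mu^t)-(\phi^t+\ell^t)(u)\big]\le2\sqrt T+\kappa\Omega+\varepsilon\sum_{t\le n}w_t .
$$
If all $\phi^t$ vanish and the quadratic term is omitted, the bound holds without $2\sqrt T$.

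*Proof of Theorem 2(1).* The factor in the dual update lies in $[1/2,5/4]$, so the multipliers stay positive. Define
$$
\ell^t(\mu)=\sum_iQ_i(t)\big(g_i^t(\mu^t)+\langle\nabla g_i^t(\mu^t),\mu-\mu^t\rangle\big).
$$
Let $\overline\ell^{\,t}$ be its expectation over $\gamma^t$ given the past, and put $\zeta^t=\ell^t-\overline\ell^{\,t}$. By convexity, $\overline\ell^{\,t}\le\sum_iQ_i(t)\overline g_i$. Hence $\ell^t\le\zeta^t$ on all of $\mathcal K$.

Fix a phase $j$ and a point $u\in\mathcal K$. In this paragraph and the next, sums run over the slots of the phase. We have $\|\mathbf Q(t)\|_1\le7\kappa_j$ in these slots, so Lemma 4 gives
$$
\sum\big(f^t(\mu^t)-f^t(u)\big)+\sum\ell^t(\mu^t)\le\sum\zeta^t(u)+2\sqrt T+7\kappa_j\Omega+\varepsilon\sum\|\mathbf Q(t)\|_1 .
$$
The comparator may depend on the samples, so we bound the noise term uniformly. Apply the last statement of Lemma 4 to the losses $-\zeta^t$ with $\kappa=14\kappa_j$. This gives points $\nu^t$, each determined before $\gamma^t$ is drawn, such that
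$$
\sum\zeta^t(u)\le\sum\zeta^t(\nu^t)+14\kappa_j\Omega+2\varepsilon\sum\|\mathbf Q(t)\|_1 .
$$

Let $W_j$ be the $\ell_1$ norm of the multipliers after the last update of the phase, before any reset. The dual update telescopes to
$$
\sum\big(\ell^t(\mu^t)-3\varepsilon\|\mathbf Q(t)\|_1\big)=(W_j-\kappa_j)/\theta .
$$
Since $2\sqrt T\le\kappa_j/\theta$ and $21\Omega\le1/\theta$, the last three displays yield
$$
\sum\big(f^t(\mu^t)-f^t(u)\big)\le\frac{3\kappa_j-W_j}\theta+\sum\zeta^t(\nu^t).
$$

Let $J$ be the phase containing slot $T$. We have $W_j>7\kappa_j$ for $j<J$, and $W_J\ge0$. Also $\sum_{j<J}\kappa_j=\kappa_J-\kappa_0$. Adding over the phases gives
$$
\mathrm{Reg}_T\le2\sqrt T\,(4-2^J)+\sum_{t=1}^T\zeta^t(\nu^t). \tag{11}
$$
The last sum has mean zero, so $\mathbb E\,\mathrm{Reg}_T\le6\sqrt T$. Since $\mathrm{Reg}_T\ge-2T$, (11) also gives $\mathbb E\,2^J\le4+\sqrt T$. By Jensen's inequality, $\mathbb E[J+1]\log(9L)\le\Lambda$.

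In phase $j$, each multiplier starts at $\kappa_j/L$ and ends below $9\kappa_j$. Take logarithms in the dual update, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and add over the phases. For every $i$,
$$
\sum_{t=1}^Tg_i^t(\mu^t)\le3\varepsilon T+4\theta T+(J+1)\log(9L)/\theta .
$$
By the sub-Gaussian maximal inequality,
$$
\mathbb E\max_i\Big[\sum_t(\overline g_i-g_i^t)(\mu^t)\Big]_+\le\sqrt{2T\log(L+1)}.
$$
With our choice of $\theta$, it follows that
$$
\mathbb E\,\mathrm{Vio}_T\le3\varepsilon T+21\Omega\Lambda+4\Lambda+(5+\sqrt2)\sqrt{\Lambda T}.
$$
This proves the claim if $\Lambda\le T$. Otherwise the claim follows from $\mathrm{Vio}_T\le T$. ∎

The last ingredient of Theorem 1 is a version of the known construction of mirror maps from martingale inequalities (Pisier, 1975; Srebro et al., 2011).

**Lemma 5.** If $0<\varepsilon\le1$ and $D=\mathrm{fat}_{\varepsilon/4}(\mathcal X)<\infty$, then $\mathcal X$ has an $\varepsilon$-mirror map of height at most $C(D+1)\varepsilon^{-1}\log((D+2)/\varepsilon)$.

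*Proof of Theorem 1.* Lemma 5 shows that (b) implies (c).

Under (c), choose $\varepsilon_T\to0$ so slowly that, for large $T$, there is an $\varepsilon_T$-mirror map of height at most $\sqrt T$. Theorem 2(1) then gives (a).

Suppose that (b) fails. Then $\mathrm{fat}_{4\varepsilon}(\mathcal X)=\infty$ for some $\varepsilon\in(0,1/3]$. Let an algorithm have expected regret at most $M\sqrt T$ on all instances, where $M\ge1$. For $T\ge49M^2$, put $B=\lfloor T/(49M^2)\rfloor$. Then $T/(6\sqrt B)>M\sqrt T$, so Theorem 2(2), with the constraint repeated $L$ times, forces expected violation at least $\varepsilon B/3000$. This is linear in $T$, so (a) fails. ∎

### 3.3 Proof of the upper bounds without a mirror map

A single point of $\mathcal K_I$ may be far from feasible. The next lemma shows that an average over subsamples is nearly feasible, provided that each point is chosen using only its own subsample.

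**Lemma 6.** Let $S$ be a set of $\tau$ slots with $1\le\tau\le T$. For each $I\subseteq S$, let $x_I\in\mathcal K_I$ be a function of $(\gamma^s)_{s\in I}$. Then $\widehat x=\sum_I\pi_S(I)x_I$ satisfies
$$
\mathbb E\max_i\big[\overline g_i(\widehat x)\big]_+\le\frac{4r_\tau(\mathcal X)}\tau+13\sqrt{\frac{\log(2LT)}\tau}.
$$

*Proof of Theorem 3(1).* For the analysis, extend the horizon to $Bn$ with zero objectives. Note that $n\le2T/B$. Let $\mathbb E_b$ denote expectation given the history before block $b$.

**Constraint violation.** Given this history, $y_b$ is fixed and the samples of block $b$ are i.i.d. So Lemma 6 applies in every slot of the block except the first. Therefore
$$
\mathbb E\sum_t\max_i[\overline g_i(\mu^t)]_+\le B\Big(1+8n^p+26\sqrt{n\log(2LT)}\Big),
$$
which implies the stated bound.

**Regret.** Let $\overline\mu_b$ be the average decision in block $b$, and define
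$$
E_b(u)=\frac1n\sum_{t\in\text{block }b}\|\mu^t-u\|_2^2-\|y_b-u\|_2^2 .
$$
Nonexpansiveness of $\Pi_\Delta$ and convexity give, for $u\in\Delta$,
$$
\|y_{b+1}-u\|_2^2\le\|y_b-u\|_2^2+E_b(u)-\frac{2\eta}n\sum_{t\in\text{block }b}\big(f^t(\mu^t)-f^t(u)\big)+\eta^2 .
$$
Summing over the blocks,
$$
\frac{2\eta}n\,\mathrm{Reg}_T\le4+\eta^2B+\sup_{u\in\mathcal K}\sum_bE_b(u). \tag{12}
$$

Fix $u\in\mathcal K$ and write $x_I=\Pi_{\mathcal K_I}(y_b)$. The quantity
$$
\|x_I-u\|_2^2+\|x_I-y_b\|_2^2-\|y_b-u\|_2^2
$$
is nonpositive when $u\in\mathcal K_I$, and it never exceeds 8. Averaging over $I$ and $t$ and using Jensen's inequality gives
$$
\mathbb E_bE_b(u)\le8/T-\mathbb E_b\|\overline\mu_b-y_b\|_2^2\qquad\text{for all }u\in\mathcal K. \tag{13}
$$

The function $E_b-\mathbb E_bE_b$ is affine in $u$, with gradient $-2(\overline\mu_b-\mathbb E_b\overline\mu_b)$. At a fixed $u_0\in\mathcal K$ it has mean zero. Put $Y=\sum_b\mathbb E\|\overline\mu_b-y_b\|_2^2$. By (13), the bound $\|u-u_0\|_2\le2$, and orthogonality of martingale differences,
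$$
\mathbb E\sup_{u\in\mathcal K}\sum_bE_b(u)\le8-Y+4\,\mathbb E\Big\|\sum_b(\overline\mu_b-\mathbb E_b\overline\mu_b)\Big\|_2\le8-Y+4\sqrt Y\le12 .
$$
Now (12) gives $\mathbb E\,\mathrm{Reg}_T\le16n/\eta=4n\sqrt B\le8T/\sqrt B$. ∎

*Proof of Theorem 3(3).* Play arbitrarily in slot 1. For $n=1,2,4,\dots$ with $n<T$, treat the slots $n+1,\dots,\min\{2n,T\}$ as follows. For each $I\subseteq[n]$, run projected gradient descent on $\mathcal K_I$, starting from $\Pi_{\mathcal K_I}(0)$, with step size $2/\sqrt n$. Call its iterates $x_I^t$, and play $\mu^t=\sum_I\pi_{[n]}(I)x_I^t$.

The objectives are deterministic, so $x_I^t$ depends only on the samples in $I$. Lemma 6 therefore bounds the expected violation in these slots by $4n^p+13\sqrt{n\log(2LT)}$.

The best feasible point $u^*$ is also deterministic. Each copy has regret against $u^*$ at most $2\sqrt n$ if $u^*\in\mathcal K_I$ (Zinkevich, 2003), and at most $2n$ otherwise. By convexity, the expected regret in these slots is at most $2\sqrt n+2n/T$. Summing over $n$ proves both bounds. ∎

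*Proof of Corollary 1.* Apply Theorem 3 with $p=1/2$. Use $B=\lceil64T^2/R^2\rceil$ for the upper bound and $B=\lfloor T^2/(49R^2)\rfloor$ for the lower bound.

For the last statement, take the instances of Theorem 3(2) with $B=\lfloor\sqrt T\rfloor$ and add a coordinate $y\in[0,1]$. The new decision is $(\mu,y)/2$, the objective is $(f^t(\mu)+y)/4$, and the constraint is $(g^t(\mu)-y)/4$. The new geometry is $(\mathcal X_{1/2}\times[0,1])/2$ with the norm $\|x\|+|y|$. Its Rademacher complexity is at most $\sqrt n$, and Assumption 1 holds. A correct leaf with $y=1$ has constraint value $-1/4$.

Dropping $y$ turns any algorithm for the new instances into an algorithm for the old ones. Compare it with $u_{\lambda^*}$ at $y=0$. The terms in $y$ cancel, so the new $\mathrm{Reg}_T+\mathrm{Vio}_T$ is at least one quarter of the old $\mathrm{Reg}_T+\sum_t\overline g(\mu^t)$. Both old terms are nonnegative, and on some instance one of them has expectation at least $cT^{3/4}$. ∎

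## 4 The probability simplex case

Let $\mathcal S_d$ be the probability simplex in $\mathbb R^d$ with the Kolmogorov–Smirnov norm
$$
\|x\|=\max_{k\le d}\Big|\sum_{i\le k}x_i\Big|.
$$
Here the cells of the tree can be exposed directly, and the lower bound nearly matches the dimension dependence of the entropy map.

**Theorem 4.** Let $d\ge16$.

1. On every $\mathcal S_d$-instance, Algorithm 1 with a scaled entropy map has $\mathbb E\,\mathrm{Reg}_T\le6\sqrt T$ and $\mathbb E\,\mathrm{Vio}_T\le C\sqrt{T\Lambda\log d}$.
2. Let $M\ge1$ and $T\ge49M^2$. If an algorithm has $\mathbb E\,\mathrm{Reg}_T\le M\sqrt T$ on all $\mathcal S_d$-instances with $L=1$, then on one of them
$$
\mathbb E\,\mathrm{Vio}_T\ge c\,\min\Big\{\frac T{M^2},\ \frac{\log d}{(\log\log d)^2}\Big\}.
$$
3. On oblivious $\mathcal S_d$-instances, one can attain $\mathbb E\,\mathrm{Reg}_T\le C\sqrt T$ and $\mathbb E\,\mathrm{Vio}_T\le C\sqrt{T\log(2LT)}$.

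*Proof.* (1) The function $\log d+\sum_ix_i\log x_i$ takes values in $[0,\log d]$. It is 1-strongly convex in $\|\cdot\|_1$, which dominates $\|\cdot\|$. Dividing it by $\varepsilon$ gives an $\varepsilon$-mirror map of height $(\log d)/\varepsilon$. Apply Theorem 2(1) with $\varepsilon=\min\{1/3,\sqrt{\Lambda\log d/T}\}$. If the minimum equals $1/3$, use $\mathrm{Vio}_T\le T$ for the violation.

(2) Let $B$ be the largest integer with $B\le T/(49M^2)$ and $4Bh_B^2\le\log_2d$. Then $B\ge1$, and $B$ is at least a constant times the stated minimum. By (4), the leaves of the $(B,1)$-tree can be assigned to distinct vertices of $\mathcal S_d$ in lexicographic order. Each cell is then an interval. So $\ell_{\mathsf C}(x)=\frac12\sum_{i\in\mathsf C}x_i$ is 1-Lipschitz, and the tree is exposed with margin $1/2$. Since $T/(6\sqrt B)>M\sqrt T$, Lemma 1 gives expected violation at least $B/6000$.

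(3) The dual unit ball is the convex hull of the functionals $\pm\sum_{i\le k}x_i$. After sorting their thresholds, we see that $r_n(\mathcal S_d)$ is at most the expected maximum of an $n$-step simple random walk. By the reflection principle, this is at most $\mathbb E|\sigma_1+\dots+\sigma_n|\le\sqrt n$. Apply Theorem 3(3). ∎

Thus, for one constraint and regret $\mathcal O(\sqrt T)$, the horizon needed to bring the average violation below a small constant is $\log d$, up to powers of $\log\log d$. For oblivious objectives it does not depend on $d$.

## 5 Conclusions

When Euclidean-Lipschitz objectives may depend on past constraint samples, optimal regret with sublinear violation requires the constraint geometry to be learnable against an adversary. The mirror map of primal-dual methods is thus necessary, in the weak form of Definition 1. If only $r_n\le\sqrt n$ is assumed, the optimal product of regret and violation is $T^{3/2}$ up to a logarithmic factor, over the range of Corollary 1.

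For a general geometry our quantitative bounds do not match. At a fixed scale, and up to logarithms and constant changes of scale, Theorem 2 and Lemma 5 place the required horizon between the square root of the sequential fat-shattering dimension and the dimension itself. Theorem 4 closes this gap for the Kolmogorov–Smirnov simplex. We leave the general case open, along with efficient versions of Algorithm 2.

## 6 Supplement

### 6.1 Proof of Lemma 2

A shattering functional is controlled only on its own subtree. We gain control on all other leaves by averaging along random paths.

Write $h=h_B$ and $k=\lceil3584Bh^2/\varepsilon^2\rceil$. Then $Bk\le4000B^2h^2/\varepsilon^2$. So there are $a_t$, $c_t$ and $x_\sigma$ satisfying (2) with $N=Bk$ and $\alpha=4\varepsilon$.

Since $m=1$, a cell is specified by a gate and one bit, and each leaf lies in exactly one cell of each level. Give each cell an independent uniform string in $\{\pm1\}^k$. For a leaf $\lambda$, let $\sigma(\lambda)$ be the concatenation of the strings of its $B$ cells, in order of level. Put $x_\lambda=x_{\sigma(\lambda)}$.

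All leaves of a cell $\mathsf C$ of level $b$ share their first $bk$ signs. Along these signs, define
$$
\ell_{\mathsf C}(x)=\frac1{2k}\sum_{t=(b-1)k+1}^{bk}\sigma_t\big(\langle a_t,x\rangle-c_t\big).
$$
This function is affine and 1-Lipschitz, and it maps $\mathcal X$ into $[-1,1]$. By (2), $\ell_{\mathsf C}(x_\lambda)\ge\varepsilon$ for $\lambda\in\mathsf C$.

If $\lambda\notin\mathsf C$, then $x_\lambda$ does not depend on the string of $\mathsf C$. Condition on all other strings. Then $\ell_{\mathsf C}(x_\lambda)$ is a sum of $k$ martingale differences, each bounded by $1/k$ in absolute value. Azuma's inequality gives
$$
\Pr\big(|\ell_{\mathsf C}(x_\lambda)|>\varepsilon/16\big)\le2\exp(-k\varepsilon^2/512)\le2\exp(-7Bh^2).
$$
There are at most twice as many cells as leaves. By (4), the union bound over all pairs $(\mathsf C,\lambda)$ is at most
$$
2^{8Bh^2+2}\exp(-7Bh^2)\le\big(2^{10}\mathrm e^{-7}\big)^{Bh^2}<1 .
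$$
Some choice of strings therefore satisfies Definition 3. ∎

### 6.2 Proof of Lemma 3

First fix one $(B,m)$-tree and cells $\mathsf C_1,\dots,\mathsf C_n$ in it. We count the patterns $(\mathbf 1\{\lambda\in\mathsf C_s\})_{s\le n}$ as $\lambda$ varies.

If none of the gates of these cells is a prefix of $\lambda$, the pattern is zero. Otherwise the pattern is determined by the deepest of these gates that is a prefix of $\lambda$, together with the word that follows it in $\lambda$. So there are at most $1+n2^m$ patterns. Consequently the class of functions $\mathsf C\mapsto\mathbf 1\{\lambda\in\mathsf C\}$ has VC dimension $\mathcal O(m)$.

A class of binary functions of VC dimension $D$ has expected Rademacher supremum at most $C\sqrt{Dn}$ on any $n$ points. This is the standard consequence of chaining and the entropy bound of Dudley (1978). Hence, for an absolute constant $C_0\ge1$,
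$$
0\le\mathbb E\max_\lambda\sum_{s=1}^n\sigma_s\mathbf 1\{\lambda\in\mathsf C_s\}\le C_0\min\{n,\sqrt{mn}\}\le C_0\,m^{1-p}n^p .
$$
Put $\varepsilon_m=m^{p-1}/(2C_0)$, and let $Z$ be $\varepsilon_m$ times the maximum above. Then $0\le\mathbb EZ\le n^p/2$. Changing one sign changes $Z$ by at most 1, so the Efron–Stein inequality gives $\operatorname{Var}Z\le n/4$. Thus
$$
\mathbb EZ^2\le n^{2p}. \tag{14}
$$

Now consider the finitely supported functions on the disjoint union of the cells of all $(B,m)$-trees, with the supremum norm. For a leaf $\lambda$ of the $(B,m)$-tree, let $x_\lambda$ equal $\varepsilon_m$ on the cells that contain $\lambda$, and 0 elsewhere. Let $\mathcal X_p$ be the convex hull of all these points. The coordinate functionals expose each tree with margin $\varepsilon_m$.

The dual unit ball is the closed convex hull of the signed coordinate functionals. The expectation defining $r_n$ is convex, continuous and even in each $a_s$. It therefore suffices to consider coordinate functionals.

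Group them by tree, in groups of sizes $n_1,n_2,\dots$ with $\sum_in_i=n$, and let $Z_i$ be the corresponding scaled maxima. The supremum over $\mathcal X_p$ is at most $\max_i|Z_i|$. By (14) and $2p\ge1$,
$$
\mathbb E\max_i|Z_i|\le\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}\le\Big(\sum_in_i^{2p}\Big)^{1/2}\le n^p. \qquad∎
$$

### 6.3 Proof of Lemma 4

Let $H_t$ be the function minimized by $\mu^t$, for $t\le n+1$. Put $\delta=\mu^{t+1}-\mu^t$. By minimality of $\mu^t$, convexity of $\omega$, and (1),
$$
\begin{aligned}
H_t(\mu^{t+1})-H_t(\mu^t)&\ge H_t(\mu^{t+1})+H_t(\mu^t)-2H_t\Big(\frac{\mu^t+\mu^{t+1}}2\Big)\\
&\ge\frac{\sqrt T}4\|\delta\|_2^2+\kappa\big[\|\delta\|_A-\varepsilon\big]_+ .
\end{aligned}
$$
Since $H_{t+1}=H_t+\phi^t+\ell^t$ and $w_t\le\kappa$, it follows that
$$
H_{t+1}(\mu^t)-H_{t+1}(\mu^{t+1})\le\|\delta\|_2-\frac{\sqrt T}4\|\delta\|_2^2+\varepsilon w_t\le\frac1{\sqrt T}+\varepsilon w_t .
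$$
Telescoping gives
$$
\sum_{t\le n}(\phi^t+\ell^t)(\mu^t)=H_{n+1}(\mu^{n+1})-H_1(\mu^1)+\sum_{t\le n}\big(H_{t+1}(\mu^t)-H_{t+1}(\mu^{t+1})\big).
$$
We have $H_1\ge0$ and
$$
H_{n+1}(\mu^{n+1})\le H_{n+1}(u)\le\sum_{t\le n}(\phi^t+\ell^t)(u)+\frac{\sqrt T}2+\kappa\Omega .
$$
This proves the first claim. Deleting the Euclidean terms throughout proves the second. ∎

### 6.4 Proof of Lemma 5

We use the covering theorem of Rakhlin et al. (2015). A class of $[-1,1]$-valued functions with sequential fat-shattering dimension $D$ at scale $\alpha$ has, on every tree of depth $n$, a sequential $\ell_\infty$ cover at scale $\alpha$ of size at most $(2\mathrm en/\alpha)^D$. Combined with the maximal inequality for finitely many martingales, this gives, for all predictable $a_t$ in the dual unit ball,
$$
\mathbb E\sup_{x\in\mathcal X}\sum_{t=1}^n\sigma_t\langle a_t,x\rangle\le\alpha n+\sqrt{2nD\log(2\mathrm en/\alpha)}. \tag{15}
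$$
Take $\alpha=\varepsilon/4$. There is an integer $n\le C(D+1)\varepsilon^{-2}\log((D+2)/\varepsilon)$ for which the right side is at most $\varepsilon n/2$.

For a continuous linear functional $\vartheta$, define
$$
\Phi(\vartheta)=\sup\ \mathbb E\Big[\sup_{x\in\mathcal X}\Big\langle\vartheta+\sum_{t\le\tau}\sigma_ta_t,\ x\Big\rangle-\frac{\varepsilon\tau}2\Big].
$$
The outer supremum is over bounded stopping times $\tau\ge0$ and predictable $a_t$ in the dual unit ball.

To bound $\Phi(0)$, set $a_t=0$ after $\tau$ and split time into blocks of length $n$. Apply (15) conditionally to each of the $\lceil\tau/n\rceil$ blocks that are started. This gives
$$
\Phi(0)\le\sup_\tau\ \mathbb E\Big[\frac{\varepsilon n}2\Big\lceil\frac\tau n\Big\rceil-\frac{\varepsilon\tau}2\Big]\le\frac{\varepsilon n}2 .
$$
In particular, $\Phi(\vartheta)\le\|\vartheta\|_*+\Phi(0)$ is finite. Taking $\tau=0$ shows that $\Phi(\vartheta)\ge\langle\vartheta,x\rangle$ for all $x\in\mathcal X$. Taking a first step $a$ and then continuing nearly optimally shows that
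$$
\Phi(\vartheta+a)+\Phi(\vartheta-a)\le2\Phi(\vartheta)+\varepsilon\qquad\text{whenever }\|a\|_*\le1 .
$$

Let
$$
\omega(x)=\Phi(0)+\sup_\vartheta\{\langle\vartheta,x\rangle-\Phi(\vartheta)\}.
$$
This function is convex and lower semicontinuous, and it maps $\mathcal X$ into $[0,\Phi(0)]$. Using $\vartheta+a$ at $x$ and $\vartheta-a$ at $y$ gives
$$
\omega(x)+\omega(y)\ge2\Big(\Phi(0)+\Big\langle\vartheta,\frac{x+y}2\Big\rangle-\Phi(\vartheta)\Big)+\langle a,x-y\rangle-\varepsilon .
$$
Taking the supremum over $\vartheta$ and $a$ proves (1). ∎

### 6.5 Proof of Lemma 6

Let $J$ be a uniformly random subset of $S$, and let $I$ be a uniformly random subset of $J$. Write $\mathsf E$ for expectation over these subsets with the samples held fixed. Define
$$
X_J=\mathsf E[x_I\mid J]=2^{-|J|}\sum_{I\subseteq J}x_I .
$$
This point depends only on the samples in $J$. Each slot belongs to $I$ independently with probability $1/4$, and $\mathsf E\big[\,|S\setminus J|\ \big|\ I\,\big]=\frac23(\tau-|I|)$. Hence $\widehat x=\frac2\tau\,\mathsf E\big[\,|S\setminus J|\,X_J\big]$. By convexity,
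$$
\frac\tau2\,\overline g_i(\widehat x)\le\mathsf E\sum_{s\in S\setminus J}\overline g_i(X_J). \tag{16}
$$

Fix $J$. For $s\in J$, let $\sigma_s=1$ if $s\in I$ and $\sigma_s=-1$ otherwise. These are independent uniform signs. Put $X_{J,s}^+=\mathsf E[x_I\mid J,\ s\in I]$. Then
$$
X_{J,s}^+-X_{J\setminus\{s\}}=2\,\mathsf E[\sigma_sx_I\mid J].
$$
Choose functionals $a_s$ in the dual unit ball that attain the norms of the images of these vectors under $A$. They do not depend on $I$, so
$$
\sum_{s\in J}\big\|X_{J,s}^+-X_{J\setminus\{s\}}\big\|_A=2\,\mathsf E\Big[\sum_{s\in J}\sigma_s\langle a_s,Ax_I\rangle\ \Big|\ J\Big]\le2r_\tau(\mathcal X).
$$
The Lipschitz property and convexity of $g_i^s$ now give
$$
\sum_{s\in J}g_i^s(X_{J\setminus\{s\}})\le2\,\mathsf E\Big[\sum_{s\in I}g_i^s(x_I)\ \Big|\ J\Big]+2r_\tau(\mathcal X). \tag{17}
$$

Since $J$ is uniform, the bijection $(J,s)\mapsto(J\setminus\{s\},s)$ shows that the average of the left side of (17) equals $\mathsf E\sum_{s\in S\setminus J}g_i^s(X_J)$. Together with (16), this yields
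$$
\frac\tau2\,\overline g_i(\widehat x)\le2\,\mathsf E\sum_{s\in I}g_i^s(x_I)+2r_\tau(\mathcal X)+\mathsf E\sum_{s\in S\setminus J}(\overline g_i-g_i^s)(X_J). \tag{18}
$$

We take the positive part, the maximum over $i$, and the expectation over the samples. The sum in the first term is at most $\sqrt{2\tau\log(LT)}$ unless the set in (3) is empty. That event has probability at most $1/T$, and the sum never exceeds $\tau\le T$.

In the last term, fix $J$ and condition on the samples in $J$. The summands are then independent and centered, and each lies in an interval of length 2. The expected maximum over $i$ of the positive part is therefore at most $\sqrt{2\tau\log(L+1)}$. Thus (18) gives
$$
\frac\tau2\,\mathbb E\max_i[\overline g_i(\widehat x)]_+\le2\sqrt{2\tau\log(LT)}+2+2r_\tau(\mathcal X)+\sqrt{2\tau\log(L+1)} .
$$
The lemma follows because $\log(2LT)\ge1$ and $2(3\sqrt2+2)<13$. ∎
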